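# CAN: Cut-Accelerated Newton Steps and the Optimal Use of Curvature in Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many queries are needed to minimize a convex function whose curvature lies between two matrices $G\preceq M$, when each query returns a function value and a minibatch of $\tau$ directional derivatives. Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $G^{-1}M$ and put $h_j=\min\{j,\sqrt{\kappa_j}\}$. For every $M$, $G$ and $\tau$, the answer is
$$\max_j h_j+\frac1\tau\sum_j h_j .$$
It is attained by a new method, *Cut-Accelerated Newton (CAN)*. With full gradients, a deterministic version needs no knowledge of $M$ and uses $O\big((1+k\log\kappa_1+\sqrt{\kappa_{k+1}})\log\frac1\epsilon\big)$ gradients, for all $k$ simultaneously. Thus the spectral guarantee of conjugate gradients extends, up to logarithms, from quadratics to all smooth strongly convex functions. No continuity of the Hessian is assumed. For empirical risk minimization with any smooth convex loss and any strongly convex regularizer, the number of gradient rounds falls from the square root of the condition number to its cube root.

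## 1. Introduction

In empirical risk minimization (ERM), the curvature of the objective is bounded by a matrix built from the data. This matrix typically has a few large eigenvalues and many small ones. A single Lipschitz constant hides this structure, and one would like to know how much an algorithm can gain from it.

Qu, Richtárik, Takáč and Fercoq [1] modelled curvature by a pair of matrices $G\preceq M$. Their method, SDNA, takes Newton steps with random principal submatrices of $M$. Its rate improves with the minibatch size, but its iteration bound for smooth functions is at least $\kappa_1=\lambda_{\max}(G^{-1}M)$ under every sampling.

Up to logarithms, the best guarantees we know for this class come from three families:

- i) accelerated gradient descent, with $\sqrt{\kappa_1}$ gradients [2];
- ii) cutting-plane methods, with $n$ gradients [3, 4];
- iii) accelerated coordinate and subspace methods [5, 6, 7, 8]. Run in the eigenbasis, the method of [7] takes $\sqrt{\kappa_1}+\frac1\tau\sum_j\sqrt{\kappa_j}$ iterations.

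One can also nest a cutting-plane method on $k$ variables with an accelerated method on the rest [9]. This costs the *product* $k\sqrt{\kappa_{k+1}}$.

Much more is known for quadratics. Conjugate gradients pays only the *sum* $k+\sqrt{\kappa_{k+1}}$ [10], which yields a bound in the cube root of the trace [11]. Volume and determinantal sampling give spectral rates for block Newton steps [12, 13], and recursive preconditioning gives nearly optimal running times [14]. The spectral bounds of [15, 16] and the quasi-Newton rate of [17] go beyond quadratics, but assume a Lipschitz Hessian. A related question, on smooth minimization when the domain and the smoothness are measured in different $\ell_p$ norms, was raised in [18] and studied in [19].

### 1.1 Contributions

**We find the minimax complexity of the class introduced in [1], for every pair of matrices and every minibatch size**, up to logarithmic factors (Theorem 1). Minibatching gives a linear speedup until the number of queries reaches $h=\max_jh_j$, and essentially nothing afterwards. This floor can be quadratically smaller than all the general bounds above.

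**With full gradients, the curvature need not be known** (Theorem 3). One deterministic algorithm competes with every matrix $M$ for which the function is smooth. It also accepts an arbitrary convex proximal term, and so applies to ERM with a general regularizer (Theorem 4).

**With partial derivatives only and diagonal $G$, a new sampling gives accelerated block Newton steps the rate $\sqrt{\kappa_1}+\frac1\tau\sum_j\sqrt{\kappa_j}$** (Theorem 2). The eigenvalues replace the diagonal entries that appear in [5, 6].

The main idea is that a failed accelerated step yields a cut that clears the minimizer by a margin. We show that only few such cuts can occur, with a bound that depends on the spectrum and not on the dimension.

Several ingredients have precedents. The alternation of moves and cuts comes from accelerated level methods [20], and gradient methods were combined with geometric centers in [21]. Our center is a regularized form of the inscribed ellipsoid center of [4], with the Gaussian relative entropy used in confidence-weighted learning [22]. Updating a low-rank model when a smoothness test fails is in the spirit of [17, 23]. Theorem 2 uses the acceleration scheme of [24] and an identity from [13]. The lower bound follows the plan of [25], which essentially contains the case $\tau=n$. We regard the upper bounds as the main new results.

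### 1.2 Notation

**Vectors.** We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$.

**Matrices.** $D(r)$ is the diagonal matrix with diagonal $r$. For $S\subseteq[n]$, $M_{[S]}$ is the principal submatrix on $S$, and $(M_S)^{-1}$ is its inverse padded with zeros to size $n\times n$. For $S=\emptyset$ the determinant is $1$ and the padded inverse is $0$.

**Scalars.** We write $\log_+a=\log\max\{1,a\}$. The letters $c,C$ denote positive absolute constants.

## 2. Minimization of a Smooth Function

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with minimizer $x^*$ and minimum $f^*$. Fix $0\prec G\preceq M$.

**Assumption 1 (Smoothness).** For all $x,d$: $\;f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac12\|d\|_M^2$.

**Assumption 2 (Strong convexity).** For all $x,d$: $\;f(x+d)\ge f(x)+\langle\nabla f(x),d\rangle+\frac12\|d\|_G^2$.

A *$\tau$-query* specifies a point $x$ and a matrix $U\in\mathbb R^{n\times\tau}$. It returns $f(x)$ and $U^\top\nabla f(x)$.

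Consider randomized algorithms that know $M$ and $G$ and are promised that $f(0)-f^*\le1$. Let $Q_\tau(\epsilon)$ be the least number of $\tau$-queries with which such an algorithm finds, for every admissible $f$, a point with $f(x)-f^*\le\epsilon$ with probability at least $2/3$.

### 2.1 The optimal rate

Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $G^{-1}M$, let $\kappa_{n+1}=0$, and set
$$h_j=\min\{j,\sqrt{\kappa_j}\},\qquad h=\max_jh_j,\qquad H=\sum_jh_j .$$

**Theorem 1.** *Let $\tau\in[n]$ and $0<\epsilon\le\frac12$. Put $\ell=1+\log\kappa_1$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Then*
$$\frac{c}{\log^4(2n)}\Big(h+\frac H\tau\Big)\;\le\;Q_\tau(\epsilon)\;\le\;C\,\ell J\log(2n\ell J)\Big(h+\frac H\tau\Big).$$

The upper bound is proved in Section 2.4 and the lower bound in the appendix. We shall use two elementary facts:
$$h_j=\sqrt{\kappa_j}\le h\quad\text{for }j>h,\qquad\qquad h^2\le2H. \tag{1}$$
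The first holds because $h_j\le h<j$. For the second, some index $j\ge h$ has $\sqrt{\kappa_j}\ge h$. Hence $H\ge\sum_{i\le\lceil h\rceil}\min\{i,h\}\ge h^2/2$.

Note also that $h\le\min_k(k+\sqrt{\kappa_{k+1}})\le2h$. So $h$ is the quantity that appears in the conjugate gradient bound.

A linear change of variables preserves the oracle and the numbers $\kappa_j$. **In all algorithms and proofs we therefore take $G=I$.**

### 2.2 Example

Let $\kappa_j=(n/j)^2$. Then $h\asymp\sqrt n$ and $H\asymp n\log n$. The table lists the query bounds, ignoring logarithms.

| Method | $\tau=1$ | $\tau=\sqrt n$ | $\tau=n$ |
|---|---|---|---|
| Bound of [1], any sampling | $\ge n^2$ | $\ge n^2$ | $\ge n^2$ |
| Accelerated gradient | $n^2$ | $n^{3/2}$ | $n$ |
| Cutting planes | $n^2$ | $n^{3/2}$ | $n$ |
| Accelerated coordinates in the eigenbasis | $n$ | $n$ | $n$ |
| **CAN (optimal)** | $n$ | $\sqrt n$ | $\sqrt n$ |

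Nesting does not help here, because $(k+1)\sqrt{\kappa_{k+1}}=n$ for every $k<n$.

### 2.3 New algorithm

We describe CAN for a general convex function $F$ with minimizer $x^*$ and minimum $F^*$, since we reuse it in Section 3. The method runs in phases. A phase starts from a point $x^0$ with $F(x^0)-F^*\le\Delta$ and aims to halve this bound. It has one integer parameter $t\ge1$.

Put $s^2=\Delta/(32t)$. For $z\in\mathbb R^n$ and $\Sigma\succ0$, define an ellipsoid and its *cost* by
$$E(z,\Sigma)=\{z+s\Sigma^{1/2}u:\|u\|\le1\},$$
$$\Psi(z,\Sigma)=\frac{\|z-x^0\|^2}{s^2}+\operatorname{tr}\Sigma-\log\det\Sigma-n .$$
The cost is at least $\|z-x^0\|^2/s^2$. For a closed convex set $K$ with nonempty interior, let $\Psi(K)$ be the infimum of the costs of ellipsoids contained in $K$. Thus $\Psi(\mathbb R^n)=0$.

**Algorithm 1: One phase of CAN**

*Parameters:* $x^0,\Delta,t$. *Initialization:* $x=x^0$ and $K=\mathbb R^n$.

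Repeat the following $530t$ times, then return $x$.

1. Choose $E(z,\Sigma)\subseteq K$ with cost at most $\Psi(K)+0.01$.
2. Set $y=(1-\frac1t)x+\frac1tz$.
3. Take a *trial step* at $y$. It returns a point $x^+$ and a vector $v$.
4. If $F(x^+)\le F(x)-\frac\Delta{4t}$, **move**: $x\leftarrow x^+$.
5. Otherwise **cut**: $K\leftarrow K\cap\{u:\langle v,u-z\rangle\le0\}$.

Step 1 makes no queries. It is a convex program in $(z,\Sigma^{1/2})$ with one second-order cone constraint per cut. Its size can be made independent of $n$. Indeed, let $\Pi$ project onto the span of the cut vectors. Replacing $(z,\Sigma)$ by $(x^0+\Pi(z-x^0),\ \Pi\Sigma\Pi+I-\Pi)$ preserves feasibility and, by Fischer's determinant inequality, does not increase the cost.

Every cut raises the cost by a constant. We prove this in the appendix.

**Lemma 1.** *Let $E(z,\Sigma)$ be as in Step 1, let $v\ne0$, and let $K'=K\cap\{u:\langle v,u-z\rangle\le0\}$. Then $\Psi(K')\ge\Psi(K)+\frac18$.*

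The next lemma states what we need from a trial step. The matrix $W$ appears only in the analysis and may depend on the whole run.

**Lemma 2.** *Suppose $F(x^0)-F^*\le\Delta$ and $\|x^0-x^*\|^2\le2\Delta$. Let $W\succeq I$ satisfy $\log\det W\le2t$. Assume that every iteration with $\|z-x^*\|\le3\sqrt\Delta$ satisfies*
$$t\big(F(x^+)-F(x)\big)+F(x)-F^*\;\le\;\langle v,z-x^*\rangle-\frac{\|v\|^2_{W^{-1}}}{16t}+\frac\Delta8 . \tag{2}$$
*Then Algorithm 1 returns a point with $F(x)-F^*\le\Delta/2$.*

*Proof.* Suppose not. Since $F(x)$ never increases, $F(x)-F^*>\Delta/2$ throughout the phase. In particular, there are fewer than $2t$ moves.

The ellipsoid $E^*=E(x^*,W^{-1})$ has cost at most $2\Delta/s^2+\log\det W\le66t$. We show by induction that $E^*\subseteq K$ at all times.

Assume this holds at the start of an iteration. Then
$$\|z-x^0\|^2\le s^2(66t+0.01)\le2.07\Delta .$$
Hence $\|z-x^*\|\le3\sqrt\Delta$, and (2) applies. If the iteration cuts, the left side of (2) exceeds $-\Delta/4+\Delta/2$. Therefore
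$$\langle v,z-x^*\rangle>\frac\Delta8+\frac{\|v\|_{W^{-1}}^2}{16t}\ge s\|v\|_{W^{-1}} .$$
So $v\neq0$ and the new halfspace contains $E^*$. This completes the induction.

It follows that $\Psi(K)\le66t$ at the end. By Lemma 1 there are at most $528t$ cuts. The phase then has fewer than $530t$ iterations, a contradiction. ∎

If $F$ is 1-strongly convex, the hypothesis $\|x^0-x^*\|^2\le2\Delta$ follows from $F(x^0)-F^*\le\Delta$.

### 2.4 Proof of the upper bound in Theorem 1

Rotate so that $M=D(\kappa)$, and let $k=\lfloor h\rfloor$. The subscript $\le$ denotes the first $k$ coordinates and the subscript $>$ the remaining ones. Set
$$t=\lceil h\ell\rceil,\qquad L=\log(8000\,tJ),\qquad m=\lceil2^{13}(hL+H/h)\rceil .$$

**Trial step I (sketched).** Write $g=\nabla f(y)$ and draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in\mathbb R^{n-k}$. Query $g_\le$ and the $m$ directional derivatives $\langle g_>,M_>^{-1/4}\xi_i\rangle$. Return
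$$v_\le=g_\le,\qquad v_>=\frac1m\sum_{i=1}^m\langle g_>,M_>^{-1/4}\xi_i\rangle\,M_>^{1/4}\xi_i,$$
$$x^+_\le=y_\le-M_\le^{-1}v_\le,\qquad x^+_>=y_>-\frac1{2h}M_>^{-1/2}v_> .$$

The following estimate is proved in the appendix.

**Lemma 3.** *Fix $g,e\in\mathbb R^n$ and let $b=M_>^{-1/4}g_>$. With probability at least $1-5\exp(-L)$,*
$$\langle g_>,M_>^{-1/2}v_>\rangle\ge\tfrac{31}{32}\|b\|^2,\qquad\|v_>\|^2\le2h\|b\|^2,\qquad|\langle v-g,e\rangle|\le\tfrac1{16}\|b\|\|e\| .$$

Starting at the origin, run $J$ consecutive phases with $F=f$ and $\Delta=1,\frac12,\frac14,\dots$. In each iteration apply Lemma 3, conditionally on the past, with $e=z-x^*$. All $530tJ$ applications succeed with probability at least $1-2650/8000>2/3$. Assume that they do.

Let $W=D(\kappa_1,\dots,\kappa_k,1,\dots,1)$. Then $W\succeq I$ and $\log\det W\le k\log\kappa_1\le t$. We verify (2).

The point $u=(1-\frac1t)x+\frac1tx^*$ satisfies $y-u=e/t$. Convexity gives
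$$f(y)\le f(u)+\tfrac1t\langle g,e\rangle\le f(x)-\tfrac1t(f(x)-f^*)+\tfrac1t\langle g,e\rangle .$$
Assumption 1 and Lemma 3 give
$$f(y)-f(x^+)\ge\frac12\|v_\le\|_{M_\le^{-1}}^2+\frac{31\|b\|^2}{64h}-\frac{\|v_>\|^2}{8h^2}\ge\frac12\|v_\le\|_{M_\le^{-1}}^2+\frac{\|b\|^2}{5h}.$$
Since $t\ge h\ge1$, the left side of (2) is at most
$$\langle g,e\rangle-\tfrac12\|v_\le\|^2_{M_\le^{-1}}-\tfrac15\|b\|^2 .$$
If $\|e\|\le3\sqrt\Delta$, Lemma 3 also gives
$$\langle g-v,e\rangle\le\tfrac3{16}\|b\|\sqrt\Delta\le\tfrac\Delta8+\tfrac9{128}\|b\|^2,\qquad\frac{\|v_>\|^2}{16t}\le\tfrac18\|b\|^2 .$$
As $\frac9{128}+\frac18<\frac15$, inequality (2) follows. By Lemma 2, the final error is at most $2^{-J}\le\epsilon$.

Each iteration uses $\lceil(k+m)/\tau\rceil+1$ queries. By (1), this is $O(1+LH/(h\tau))$. There are $O(h\ell J)$ iterations, and $L=O(\log(2n\ell J))$. ∎

### 2.5 A method that uses only partial derivatives

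Trial step I uses dense directions. When $G$ is diagonal, the normalization $G=I$ preserves the coordinate axes, and a spectral bound is available from the block Newton step of [1]. The new ingredient is the sampling.

**Algorithm 2: Accelerated block Newton with Cauchy-determinantal sampling**

*Parameters:* $a=\frac1\tau\sum_j\sqrt{\kappa_j}$, $\;\theta=1/(a+\sqrt{\kappa_1})$, $\;N=M+aM^{1/2}$. *Initialization:* $z^0=x^0$.

For $k=0,1,2,\dots$:

1. Draw a standard Cauchy variable $\xi$ and put $\nu=a^2\xi^2$.
2. Draw $S\subseteq[n]$ with probability proportional to $\nu^{-|S|}\det M_{[S]}$.
3. Set $y=(x^k+\theta z^k)/(1+\theta)$ and $d=(M_S)^{-1}\nabla f(y)$.
4. Set $x^{k+1}=y-d$ and $z^{k+1}=(1-\theta)z^k+\theta y-\theta Nd$.

**Theorem 2.** *An iteration of Algorithm 2 uses at most $\tau$ partial derivatives in expectation and no function values. Moreover,*
$$\mathbb E[f(x^k)-f^*]\le2(1-\theta)^k\big(f(x^0)-f^*\big),\qquad\frac1\theta=\sqrt{\kappa_1}+\frac1\tau\sum_j\sqrt{\kappa_j}.$$

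*Proof.* Differentiate the identity $\sum_S\nu^{-|S|}\det M_{[S]}=\det(I+M/\nu)$ with respect to $M$. This gives $\mathbb E[(M_S)^{-1}\mid\nu]=(M+\nu I)^{-1}$, as in [13]. For $\lambda>0$,
$$\frac2\pi\int_0^\infty\frac{d\xi}{(\lambda+a^2\xi^2)(1+\xi^2)}=\frac1{\lambda+a\sqrt\lambda}.$$
Hence $\mathbb E[(M_S)^{-1}]=N^{-1}$, and $\mathbb E|S|=\operatorname{tr}(MN^{-1})\le\sum_j\sqrt{\kappa_j}/a=\tau$.

Condition on $x^k,z^k$ and write $g=\nabla f(y)$. Then $\mathbb E[Nd]=g$. Since $N^2\preceq\theta^{-2}M$ and $\langle g,d\rangle=\|d\|_M^2$,
$$\tfrac{\theta^2}2\|Nd\|^2\le\tfrac12\|d\|_M^2\le f(y)-f(x^{k+1}).$$
Put $\Phi_k=f(x^k)-f^*+\frac12\|z^k-x^*\|^2$ and $w=(1-\theta)z^k+\theta y$. Expanding the square gives
$$\mathbb E\,\Phi_{k+1}\le f(y)-f^*+\tfrac12\|w-x^*\|^2+\theta\langle g,x^*-w\rangle .$$
Because $\theta(z^k-y)=y-x^k$, the last term equals $\theta\langle g,x^*-y\rangle+(1-\theta)\langle g,x^k-y\rangle$. By Assumption 2, this is at most
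$$\theta f^*+(1-\theta)f(x^k)-f(y)-\tfrac\theta2\|y-x^*\|^2 .$$
Also $\|w-x^*\|^2\le(1-\theta)\|z^k-x^*\|^2+\theta\|y-x^*\|^2$. So $\mathbb E\,\Phi_{k+1}\le(1-\theta)\Phi_k$. Finally, $\Phi_0\le2(f(x^0)-f^*)$. ∎

For $\tau=1$, the methods of [5, 6] use on the order of $\sum_i\sqrt{M_{ii}}$ partial derivatives per digit of accuracy. Theorem 2 replaces this by $\operatorname{tr}M^{1/2}$, which is never larger. For $M=I+n\mathbf 1\mathbf 1^\top$, the count drops from order $n^{3/2}$ to order $n$. By Theorem 1, Algorithm 2 is optimal up to logarithms for every $\tau$ whenever $\kappa_1=O(h^2)$.

## 3. Minimization of a Composite Function

We now minimize $F=f+\psi$ using values and full gradients of $f$. The matrix $M$ is no longer given to the algorithm.

**Assumption 3.** The function $f$ is convex and satisfies Assumption 1 for some $M\succeq0$. The function $\psi$ is known, proper, closed and convex. The function $F-\frac12\|\cdot\|_G^2$ is convex for a known $G\succ0$.

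The term $\psi$ need not be separable. Let $\kappa_j\ge0$ again be the eigenvalues of $G^{-1}M$, and define
$$\Gamma(t)=\sum_j\log_+\frac{\kappa_j}{t^2},\qquad t_*=\min\{t\in\{1,2,\dots\}:\Gamma(t)\le t\}.$$

### 3.1 New algorithm

The trial step is a proximal Newton step with a matrix $B$ that is learned along the way.

**Trial step II (quasi-Newton).**

1. Compute $x^+=\arg\min_u\ \langle\nabla f(y),u\rangle+\frac12\|u-y\|_B^2+\psi(u)$.
2. Set $d=x^+-y$ and $w=\nabla f(x^+)-\nabla f(y)$.
3. If $\langle w,d\rangle\le\frac12\|d\|_B^2$, return $x^+$ and $v=-Bd$.
4. Otherwise update $B\leftarrow B+4ww^\top/\langle w,d\rangle$ and go back to Step 1.

**Algorithm 3: CAN with unknown curvature**

*Parameters:* $x^0$, a bound $\Delta_0\ge F(x^0)-F^*$, and $J=\lceil\log_2(1/\epsilon)\rceil$, where $0<\epsilon\le\frac12$.

For $t=1,2,4,\dots$:

1. Set $B=8t^2I$.
2. Starting at $x^0$, run $J$ consecutive phases of Algorithm 1 with Trial step II and $\Delta=\Delta_0,\Delta_0/2,\dots$. Abandon this value of $t$ if $B$ is updated more than $2t$ times.
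3. Record the best point found so far.

**Theorem 3.** *Under Assumption 3, Algorithm 3 finds a point with $F(x)-F^*\le\epsilon\Delta_0$ within $Ct_*J$ evaluations of $(f,\nabla f)$. Moreover:*

*(a) $t_*\le1+k\log_+\kappa_1+\sqrt{\kappa_{k+1}}$ for every $0\le k\le n$;*

*(b) $t_*\le1+(\sum_j\kappa_j)^{1/3}$;*

*(c) if $\kappa_j\le\kappa j^{-\beta}$ for all $j$, with $\beta>0$, then $t_*\le1+(\beta^\beta\kappa)^{1/(2+\beta)}$.*

### 3.2 Complexity analysis

We first show that $B$ is rarely updated.

**Lemma 4.** *For a fixed $t$, the matrix $B$ is updated at most $2\Gamma(t)$ times, and $\log\det(B/8t^2)\le2\Gamma(t)$ throughout.*

*Proof.* Let $W_0$ have the eigenvectors of $M$ and the eigenvalues $\max\{1,\kappa_j/t^2\}$. Then $W_0\succeq I$, $\;M\preceq t^2W_0$, and $\log\det W_0=\Gamma(t)$.

An update adds $4qq^\top$, where $q=w/\sqrt{\langle w,d\rangle}$. The function $f$ is convex and 1-smooth in the norm $\|\cdot\|_{t^2W_0}$, so its gradient is cocoercive in that norm. This gives $\|q\|^2_{W_0^{-1}}\le t^2$. On the other hand, the failed test gives
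$$\|q\|_{B^{-1}}^2\ge\frac{\langle q,d\rangle^2}{\|d\|_B^2}=\frac{\langle w,d\rangle}{\|d\|_B^2}>\frac12 .$$
So each update multiplies $\det B$ by more than $3$. After $r$ updates,
$$r\le\log\det\frac B{8t^2}\le\log\det\Big(W_0+\frac1{2t^2}\sum_{i=1}^rq_iq_i^\top\Big)\le\Gamma(t)+\frac r2 .$$
The last step uses $\log\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$. Both claims follow. ∎

*Proof of Theorem 3.* Let $t\ge t_*$. Since $\Gamma$ is nonincreasing, $\Gamma(t)\le t$. By Lemma 4, the run is not abandoned. Let $W$ be the final value of $B/8t^2$. Then $W\succeq I$ and $\log\det W\le2t$, and $B\preceq8t^2W$ throughout the run.

Consider a completed trial step, with $g=\nabla f(y)$. By convexity and the test in Step 3,
$$f(x^+)\le f(y)+\langle\nabla f(x^+),d\rangle\le f(y)+\langle g,d\rangle+\tfrac12\|v\|_{B^{-1}}^2 .$$
Optimality of $x^+$ means that $v-g\in\partial\psi(x^+)$. Hence, for every $u$,
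$$\begin{aligned}F(u)&\ge f(y)+\langle g,u-y\rangle+\psi(x^+)+\langle v-g,u-x^+\rangle\\&\ge F(x^+)+\langle v,u-y\rangle+\tfrac12\|v\|_{B^{-1}}^2 .\end{aligned}$$
Take $u=(1-\frac1t)x+\frac1tx^*$. Then $u-y=(x^*-z)/t$ and $F(u)\le F(x)-\frac1t(F(x)-F^*)$. Multiplying by $t$ and using $B\preceq8t^2W$ gives (2). By Lemma 2, every phase succeeds.

Each value of $t$ costs $O(tJ)$ evaluations, whether or not it is abandoned. Summing up to the first power of two that is at least $t_*$ gives $O(t_*J)$.

It remains to bound $t_*$. For (a), if $t^2\ge\kappa_{k+1}$ then $\Gamma(t)\le k\log_+\kappa_1$. For (b), $\Gamma(t)\le\sum_j\kappa_j/t^2$. For (c), put $\rho=(\kappa/t^2)^{1/\beta}$ and note that $\Gamma(t)\le\beta\int_0^\rho\log(\rho/u)\,du=\beta\rho$. ∎

### 3.3 Comparison with accelerated gradient descent

Part (a) with $k=0$ recovers the accelerated rate $\sqrt{\kappa_1}\log(1/\epsilon)$, with no extra logarithm. With $k=\lfloor h\rfloor$ it attains the optimal rate of Theorem 1 for $\tau=n$. So, with full gradients, knowing $M$ is worth at most logarithmic factors. The exponent $1/3$ in (b) cannot be lowered, by Theorem 1 with $M=n^2I$ and $G=I$.

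The gain persists without strong convexity, where the error after $T$ gradients becomes $O(1/T^3)$.

**Proposition 1.** *Drop strong convexity from Assumption 3. Suppose that $\operatorname{dom}\psi$ has diameter at most $R$ and that $\operatorname{tr}M\le\Lambda$, with $R,\Lambda>0$ known. For $0<\delta\le\Delta_0/2$, CAN reaches $F(x)-F^*\le\delta$ within*
$$O\big((\Lambda R^2/\delta)^{1/3}+\log(\Delta_0/\delta)\big)$$
*evaluations.*

*Proof.* Run the phase with bound $\Delta$ in the metric $G=(2\Delta/R^2)I$, with a fresh $B$ and $t=\lceil(\Lambda R^2/2\Delta)^{1/3}\rceil$. Then $\|x^0-x^*\|_G^2\le2\Delta$ and $\Gamma(t)\le t$. By the proof of Theorem 3, the phase succeeds and costs $O(t)$ evaluations. Now sum over $\Delta=\Delta_0,\Delta_0/2,\dots$ while $\Delta>\delta$. ∎

## 4. Empirical Risk Minimization

In this section $n$ is the number of examples. Consider
$$\min_{w\in\mathbb R^d}\ P(w)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top w)+\lambda g(w)$$
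under the hypotheses of [1]: each $\phi_i$ is convex and $1/\gamma$-smooth, and $g$ is 1-strongly convex. Let $A=(a_1,\dots,a_n)$, and let $\kappa_j$ be the eigenvalues of $AA^\top/(\lambda\gamma n)$. Their sum
$$\bar\kappa=\frac1{\lambda\gamma n}\sum_{i=1}^n\|a_i\|^2$$
is the usual condition number of the problem. A *round* is one evaluation of the average loss and its gradient.

**Theorem 4.** *Given $\Delta_0\ge P(w^0)-P^*$, Algorithm 3 finds $w$ with $P(w)-P^*\le\epsilon\Delta_0$ within*
$$O\big((1+\bar\kappa^{1/3})\log(1/\epsilon)\big)$$
*rounds, and accesses the data in no other way. If $\kappa_j\le\kappa j^{-\beta}$ for all $j$, it needs only $O_\beta\big((1+\kappa^{1/(2+\beta)})\log(1/\epsilon)\big)$ rounds.*

*Proof.* Apply Theorem 3 to the average loss, with $\psi=\lambda g$, $\;G=\lambda I$ and $M=AA^\top/(\gamma n)$. ∎

Accelerated gradient descent guarantees $\sqrt{\kappa_1}$ rounds per digit of accuracy. This is of order $\sqrt{\bar\kappa}$ when one direction carries a constant fraction of the trace. For normalized data, $\gamma=1$ and $\lambda=1/n$, the guarantee thus improves from $n^{1/2}$ to $n^{1/3}$.

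If the examples are split arbitrarily among machines, each round requires $O(d)$ numbers to be exchanged per machine. So Theorem 4 also bounds the number of communication rounds.

## 5. Scope of the Results

Our theorems count queries in exact arithmetic. They do not bound running time, and we report no experiments. Theorem 4 concerns sequential rounds; serial stochastic methods can use fewer passes over the data.

Two questions remain open. The first is the exact logarithmic factors in Theorem 1. The second is whether, for diagonal $G$, partial derivatives alone can attain $h+H/\tau$ when $\kappa_1\gg h^2$.

## References

[1] Z. Qu, P. Richtárik, M. Takáč, O. Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. arXiv:1502.02268, 2015.

[2] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

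[4] S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.

[5] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.

[6] Yu. Nesterov, S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.*, 2017.

[7] F. Hanzely, P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. AISTATS, 2019.

[8] G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

[9] E. Gladin, M. Alkousa, A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Autom. Remote Control*, 2021.

[10] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

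[11] D. Spielman, J. Woo. A note on preconditioning by low-stretch spanning trees. Preprint, 2009.

[12] A. Rodomanov, D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM J. Optim.*, 2020.

[13] M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. AISTATS, 2020.

[14] M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[16] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

[17] R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. NeurIPS, 2023.

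[18] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.

[19] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Preprints on first-order oracle complexity in nondual $\ell_p/\ell_q$ settings, 2026. Cited from memory and not used in any proof.

[20] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

[21] S. Bubeck, Y. T. Lee. Black-box optimization with a politician. ICML, 2016.

[22] K. Crammer, M. Dredze, F. Pereira. Exact convex confidence-weighted learning. NeurIPS, 2008.

[23] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. FOCS, 2025.

[24] S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan, B. Recht. Breaking locality accelerates block Gauss-Seidel. arXiv:1701.03863, 2017.

[25] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

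## APPENDIX: Proof of Lemma 1

Translate and scale so that $x^0=0$ and $s=1$. Let $E=E(z,\Sigma)$, and let $E'=E(z',\Sigma')$ be any ellipsoid in $K'$. We construct an ellipsoid in $K$ whose cost is below the average of their costs.

By simultaneous diagonalization, there are an invertible matrix $T$ and a positive vector $r$ with
$$\Sigma=T\,D(r)^{-1}T^\top,\qquad\Sigma'=T\,D(r)\,T^\top .$$
Put $P=TT^\top$. Then $\det P=\sqrt{\det\Sigma\det\Sigma'}$. By Cauchy–Schwarz, $\|w\|_P^2\le\|w\|_\Sigma\|w\|_{\Sigma'}$ for all $w$. In particular, $P\preceq\frac12(\Sigma+\Sigma')$. With $d=z'-z$, define
$$\bar z=\tfrac12(z+z'),\qquad\bar\Sigma=\tfrac18(\Sigma+\Sigma')+\tfrac34P+\tfrac1{12}dd^\top .$$

**Containment.** Fix $w$, and write $a=\|w\|_\Sigma$, $\;a'=\|w\|_{\Sigma'}$ and $\delta=\langle w,d\rangle$. The support function of $\operatorname{conv}(E\cup E')$ at $w$ equals
$$\langle w,\bar z\rangle+\tfrac12(a+a')+\tfrac12|\delta+a'-a| .$$
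Using $(\delta+u)^2\ge\frac13\delta^2-\frac12u^2$, we obtain
$$\begin{aligned}\big(\tfrac12(a+a')+\tfrac12|\delta+a'-a|\big)^2&\ge\tfrac14(a+a')^2-\tfrac18(a'-a)^2+\tfrac1{12}\delta^2\\&=\tfrac18(a^2+a'^2)+\tfrac34aa'+\tfrac1{12}\delta^2\ \ge\ \|w\|^2_{\bar\Sigma}.\end{aligned}$$
Hence $E(\bar z,\bar\Sigma)\subseteq\operatorname{conv}(E\cup E')\subseteq K$.

**Center and trace.** We have
$$\|\bar z\|^2=\tfrac12(\|z\|^2+\|z'\|^2)-\tfrac14\|d\|^2,\qquad\operatorname{tr}\bar\Sigma\le\tfrac12\operatorname{tr}(\Sigma+\Sigma')+\tfrac1{12}\|d\|^2 .$$
So $\|\bar z\|^2+\operatorname{tr}\bar\Sigma$ is at most the average of the same quantity for $E$ and $E'$.

**Determinant.** Let $p=T^{-1}d$ and $\rho=\min_ir_i$. The point $z$ lies on the cutting hyperplane, so it is not interior to $E'$. This means $\sum_ip_i^2/r_i\ge1$, and so $\|p\|^2\ge\rho$. The numbers $\omega_i=(r_i+r_i^{-1}+6)/8$ are all at least $1$. Therefore
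$$\begin{aligned}\frac{\det\bar\Sigma}{\det P}=\det\big(D(\omega)+\tfrac1{12}pp^\top\big)&\ge\prod_i\omega_i+\frac{\|p\|^2}{12}\\&\ge\frac34+\frac{5\rho}{24}+\frac1{8\rho}\ge\frac34+2\sqrt{\frac5{192}}>\exp(0.07).\end{aligned}$$

Combining the three parts gives
$$\Psi(K)\le\Psi(\bar z,\bar\Sigma)\le\tfrac12\big(\Psi(K)+0.01+\Psi(z',\Sigma')\big)-0.07 .$$
Thus $\Psi(z',\Sigma')\ge\Psi(K)+0.13$. Take the infimum over $E'$. ∎

## APPENDIX: Proof of Lemma 3

The case $b=0$ is trivial. Otherwise, split each $\xi_i$ into its components along $b$ and orthogonal to $b$. This gives
$$v_>=\alpha\,g_>+\sqrt{\alpha/m}\;\|b\|\,M_>^{1/4}\zeta ,$$
where $m\alpha$ is chi-squared with $m$ degrees of freedom and $\zeta$ is an independent standard Gaussian vector in $b^\perp$. In particular, $\langle g_>,M_>^{-1/2}v_>\rangle=\alpha\|b\|^2$.

By (1), the matrix $M_>^{1/4}$ has operator norm at most $\sqrt h$ and Frobenius norm at most $\sqrt H$. We use Gaussian concentration and the bound $\Pr(|\alpha-1|>u)\le2\exp(-mu^2/8)$ for $0<u<1$. With probability at least $1-5\exp(-L)$, they give
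$$|\alpha-1|\le\frac1{32\sqrt h},\qquad|\langle M_>^{1/4}\zeta,e_>\rangle|\le\sqrt{2hL}\,\|e\|,\qquad\|M_>^{1/4}\zeta\|\le\sqrt H+\sqrt{2hL}.$$
The first claim follows. Since $\|g_>\|\le\sqrt h\|b\|$ and $m\ge2^{13}(hL+H/h)$, we also have
$$\|v_>\|\le\sqrt h\,\|b\|\Big(\tfrac{33}{32}+\sqrt{\tfrac{2H}{mh}}+\sqrt{\tfrac{4L}m}\Big)\le\sqrt{2h}\,\|b\|,$$
$$|\langle v-g,e\rangle|\le\|b\|\|e\|\Big(\tfrac1{32}+\sqrt{\tfrac{4hL}m}\Big)\le\tfrac1{16}\|b\|\|e\| .\qquad∎$$

## APPENDIX: Proof of the lower bound in Theorem 1

A *measurement* of an unknown vector is the value of a linear functional, which may be chosen adaptively. We first show that few measurements cannot detect a slight contraction.

**Lemma 5.** *Let $Y$ be uniform on an origin-symmetric convex body in $\mathbb R^N$, and let $0<\delta<1$. Every randomized test that makes $q\le N$ measurements satisfies*
$$\Pr\big(\text{accept }(1-\delta)Y\big)\le(1-\delta)^{-q}\,\Pr(\text{accept }Y).$$

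*Proof.* Fix the random seed. By Gram–Schmidt, we may assume that the measurement vectors $v_1,\dots,v_q$ are orthonormal, with $v_i$ determined by the earlier answers $y_1,\dots,y_{i-1}$. Write $V(y)=(v_1,\dots,v_q)$.

For a fixed orthonormal frame $V$, let $p_V(y)$ be the integral of the density of $Y$ over the affine subspace $\{u:V^\top u=y\}$. Applying Fubini's theorem one measurement at a time shows that the answers on input $Y$ have density $p_{V(y)}(y)$. On input $(1-\delta)Y$ they have density
$$(1-\delta)^{-q}\,p_{V(y)}\big(y/(1-\delta)\big).$$
Each $p_V$ is even, and it is log-concave by the Brunn–Minkowski inequality. It is therefore nonincreasing along rays from the origin. So the second density is at most $(1-\delta)^{-q}$ times the first. ∎

Take $G=I$ and $M=D(\kappa)$. Let $\mathcal A$ be an algorithm that reaches accuracy $1/2$ with $Q$ queries. We claim that, for every $m\in[n]$,
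$$Q\ge\frac{c\,h_m\max\{1,m/\tau\}}{\log^3(2n)}. \tag{3}$$
This suffices. Maximizing over $m$ gives $h\le CQ\log^3(2n)$. Summing the bounds $h_m/\tau\le CQ\log^3(2n)/m$ gives $H/\tau\le CQ\log^4(2n)$.

**Step 1: an unknown linear term.** Let $f(x)=\frac12\|x\|^2-\langle b,x\rangle$, with $b$ uniform on the sphere of radius $\sqrt2$. The algorithm makes at most $q=Q(\tau+1)$ measurements of $b$, and it must output a point within distance $1$ of $b$.

Suppose $q<n$, and take the measurements to be orthonormal. Write $b=b_\parallel+b_\perp$, where $b_\parallel$ lies in their span. By rotational invariance, $\mathbb E\|b_\parallel\|^2=2q/n$, and $b_\perp$ is symmetric given the answers. If $\|b_\perp\|>1$, no output is within distance $1$ of both $b_\parallel\pm b_\perp$. By Markov's inequality, the success probability is thus at most $\frac12+\frac qn$.

It follows that $q\ge n/6$. Hence $Q\ge1$ and $Q\ge n/(12\tau)$. This proves (3) when $m<7$ or $h_m^2<2$. From now on let $m\ge7$ and $\kappa:=h_m^2\in[2,m^2]$.

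**Step 2: a hard testing problem.** Let $N=m(m+1)/2$ and $\eta=3/N$. Consider a test that measures an unknown symmetric $m\times m$ matrix $0\preceq X\preceq I$. With probability at least $0.9$, it must accept when $\lambda_{\min}(X)\ge2\eta$ and reject when $\lambda_{\min}(X)\le\eta$. We show that it needs $q\ge N/14$ measurements. We may assume $q\le N$.

Let $X$ be uniform on $\{0\preceq X\preceq I\}$, a convex body symmetric about $I/2$. The subset $\{\eta I\preceq X\preceq I\}$ is a copy of this body scaled by $1-\eta$. It has probability $(1-\eta)^N\le\exp(-3)$. So the test accepts $X$ with probability at most $0.15$.

The contracted matrix $\frac12I+(1-4\eta)(X-\frac12I)$ always has smallest eigenvalue at least $2\eta$. It is accepted with probability at least $0.9$. Lemma 5 now gives $(1-4\eta)^{-q}\ge6$. Since $4\eta\le\frac12$, we get $q\ge\log6/(8\eta)\ge N/14$.

**Step 3: solving linear systems with $\mathcal A$.** Put $A=I+(\kappa-1)X$. For $b\in\mathbb R^m$, define
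$$f(x',x'')=\tfrac12x'^\top Ax'-\langle b,x'\rangle+\tfrac12\|x''\|^2,\qquad(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}.$$
This function satisfies Assumptions 1 and 2, because $I\preceq A\preceq\kappa_mI$. A $\tau$-query to $f$ can be answered with $\min\{\tau,m\}+1$ measurements of $X$.

If $f(x)-f^*\le\Delta$, then $u\mapsto f(x+\sqrt\Delta\,u)/\Delta$ is an admissible input for $\mathcal A$. Run $\mathcal A$ on it $O(\log m)$ times and keep the output with the smallest value. This halves the bound $\Delta$, except with any prescribed inverse-polynomial probability.

Consequently, for $\|b\|\le m^{O(1)}$, we can compute $A^{-1}b$ to any prescribed inverse-polynomial accuracy and failure probability with $O(\log^2m)$ runs of $\mathcal A$. The number of runs is fixed in advance, and each run is stopped after $Q$ queries.

**Step 4: building the test.** Let $\beta=(\kappa-1)\eta$, so that $\kappa/m^2\le\beta\le6$. Put $Z=(1+2\beta)A^{-1}$. Then $0\prec Z\preceq(1+2\beta)I$, and

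- if $\lambda_{\min}(X)\ge2\eta$, then $\|Z\|\le1$;
- if $\lambda_{\min}(X)\le\eta$, then $\|Z\|\ge1+\beta/7$.

Let $T_r$ be the Chebyshev polynomial of degree $r$. Since $T_r(1+u)\ge\frac12(1+\sqrt{2u})^r$ for $u\ge0$, there is a degree
$$r=O(\log m/\sqrt\beta)=O(m\log m/\sqrt\kappa)$$
with $T_r(1+\beta/7)\ge1000\sqrt m$.

Draw a uniformly random unit vector $u_0\in\mathbb R^m$. In the first case, $\|T_r(Z)u_0\|\le1$. In the second case, with probability at least $0.99$, the component of $u_0$ along a top eigenvector has magnitude at least $1/(100\sqrt m)$. Then $\|T_r(Z)u_0\|\ge10$.

We compute $T_r(Z)u_0$ from the recurrence $u_1=Zu_0$, $\;u_{i+1}=2Zu_i-u_{i-1}$, using Step 3 for each product. An error made in $u_i$ reaches $u_{i+j}$ multiplied by $U_j(Z)$, where $U_j$ is the Chebyshev polynomial of the second kind. For $j\le r$,
$$\|T_j(Z)\|,\ \|U_j(Z)\|\le(j+1)\exp(2j\sqrt\beta)=m^{O(1)}.$$
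So inverse-polynomial accuracy in each solve keeps every computed vector polynomially bounded and within distance $1$ of the exact one. We can arrange for all solves to succeed with probability at least $0.99$.

The test accepts when the computed $u_r$ has norm below $5$. It meets the requirements of Step 2, and it uses $O(r\log^2m\cdot Q\min\{\tau,m\})$ measurements. Therefore
$$Q\min\{\tau,m\}\cdot\frac{m\log^3m}{\sqrt\kappa}\ge c\,m^2 .$$
Since $\sqrt\kappa=h_m$, this proves (3). ∎
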